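# Blind Interdiction of Fixed Flows - A Budget of Three Is the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—A blind attacker disables at most $k$ nodes per epoch, chosen from a known set within its reach, and observes only how many flows are stopped. We study how many observations are needed to find an optimal attack on an $n$-node network carrying at most $n/2$ flows on fixed shortest paths. For every fixed odd $k\ge3$, the worst-case number of noiseless observations is $\Theta(n^{2k/(k-1)})$. A budget of three therefore costs $\Theta(n^3)$ observations, while every other budget costs $O(n^{5/2})$. Under the uniform noise model of Amuru, Buehrer and van der Schaar, these bounds gain a factor $n$, up to a logarithm. The lower bounds use ties among shortest paths. They hold for undirected networks whose sources and destinations are out of reach, and for directed networks in which every node can be attacked. For even $k\ge4$ we only place the exponent between $2$ and $2+2/k$. We also show that logarithmically many coordinated attackers with disjoint territories may need $n^{\Omega(\log n)}$ observations, on instances where sharing the territories reduces this to $O(n^2)$.**

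***Keywords*—Interdiction, blind learning, bandits, coverage functions, query complexity, orthogonal arrays.**

## I. Introduction

An attacker who does not know how traffic is routed must find the critical nodes of a network by experiment. Amuru, Buehrer and van der Schaar [1] posed this task as a bandit problem. For a single target, they showed that every node may have to be tried. For several coordinated attackers, their strategy explores every joint action, so its regret bound [1, Eq. (15)] contains the product of the sizes of the attackers' action sets. With $k$ attackers this product can be $n^k$. We ask how much of that exploration is necessary.

Known lower bounds suggest that all of it might be. A term of order $\binom nk$ is unavoidable for general submodular rewards [2]. It is also unavoidable for coverage rewards, such as the number of flows stopped, when the number of covered elements is unrestricted [3]. In the model of [1], however, there are at most $n/2$ flows.

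A coverage function with $n$ sets and $F$ elements can be reconstructed from $O(nF)$ value queries [4], [5]. Gao and Gao [6] recently showed that $\Theta(nF)$ intersection queries are needed to compute a union size when $F\le n$. These results allow queries of any size, whereas an attacker with budget $k$ can only measure sets of size at most $k$. Queries of restricted size were studied in [7], with approximation as the goal. To our knowledge, the cost of finding an exact optimum when both $F$ and the query size are bounded has not been determined.

Write $j=\lfloor k/2\rfloor$ with $k\ge2$. For $F$ flows on fixed routes, our contributions are as follows.

1) The values of all attacks on at most $k$ nodes can be deduced from $nF+4F^{2+1/j}$ of them (Theorem 1).

2) For fixed $k$, finding an optimal attack requires $\Omega(nF+F^{k/j})$ observations in the worst case over networks and sets of attackable nodes (Theorems 2 and 3). This matches the upper bound for odd $k$, and $k=2$ is settled as well. Knowing the topology and the source-destination pairs does not help.

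3) If $J$ attackers have disjoint territories, then $2^J$ flows can force them to try a constant fraction of all joint actions (Theorem 4). In that setting the exploration in [1] cannot be avoided.

Several ingredients are borrowed. Propagating linear relations among moment vectors goes back to [8], [9], and Chen and Moitra [10] use bases of such vectors to learn mixtures. The case $k=2$ of Theorem 1 is adaptive completion of a positive semidefinite matrix [11]. Our counting tool is Shearer's inequality [12], [13]. Hiding an optimal set in a parity is the idea of [3], which we combine with the small sample spaces of [14]. The main new step is an order of measurement whose cost, for odd $k$, meets the resulting lower bound.

Section II gives the model. Section III presents the learning strategy and Section IV the lower bounds. Section V collects the rates, Section VI treats disjoint territories, and Section VII concludes.

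## II. System Model and Problem Formulation

### A. Victim Network and Flow Model

The network is a connected graph $G=(V,E)$ with $n$ nodes, undirected unless stated otherwise. It carries $F$ flows. Their sources and destinations, called *terminals*, are all distinct, so $F\le n/2$. Each flow follows one fixed shortest path between its terminals, with ties broken arbitrarily. Flows are not rerouted during an attack. This is the fixed-flow scenario of [1].

### B. Attack Model

The attacker knows $F$ and a set $R\subseteq V$ of nodes within its reach. In each epoch it attacks a set $S\subseteq R$ with $|S|\le k$. This covers the single attacker of [1], for whom $R=V$. It also covers $k$ coordinated attackers with a common action set $R$ [1, Sec. VI-B].

Let $f(S)$ be the number of flows whose path meets $S$, and let $U(S)=F-f(S)$ be the number that survive. The goal is to identify an admissible set maximizing $f$.

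An *exact query* returns $f(S)$. A *noisy epoch*, as in [1, Sec. IV-B], returns
$$\max\{0,\min\{f(S)+\epsilon,\,F\}\},$$
where $\epsilon$ is uniform on the $F+1$ integers from $-\lceil F/2\rceil$ to $\lfloor F/2\rfloor$, independently across epochs.

Let $Q_k(n,F)$ be the least number of exact queries with which a randomized adaptive strategy succeeds with probability at least $2/3$ on every instance with at most $n$ nodes, at most $F$ flows and any $R$. Define $T_k(n,F)$ in the same way for noisy epochs. We count observations only, and do not charge for computation.

### C. Notes on feedback

The following lemma lets us work with exact queries throughout.

**Lemma 1.** *(a) An exact query can be simulated with error probability at most $\delta$ in $\lceil(F+1)\ln(2/\delta)\rceil$ noisy epochs.*

*(b) Consider a family of instances with common $F$ and $R$. Suppose that a known integer-valued function $g$ and an integer $1\le c\le F$ satisfy $g(S)\le f(S)\le g(S)+c$ for every member and every admissible $S$. If success with probability $1/2$ on the family requires $t$ exact queries, then success with probability $2/3$ requires $(F+1)t/(6c)$ noisy epochs.*

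*Proof:* (a) Repeat the attack. With probability at least $1-\delta$, both extreme values of $\epsilon$ occur. If $f(S)\le\lceil F/2\rceil$, the smallest and largest observations are then $0$ and $f(S)+\lfloor F/2\rfloor$. Otherwise they are $f(S)-\lceil F/2\rceil$ and $F$. In both cases their sum is $f(S)+\lfloor F/2\rfloor$.

(b) The variable $f(S)+\epsilon$ is uniform on $F+1$ consecutive integers. These always include the $F+1-c$ known integers from $g(S)+c-\lceil F/2\rceil$ to $g(S)+\lfloor F/2\rfloor$.

To simulate an epoch, draw one of these known integers uniformly with probability $1-c/(F+1)$. Otherwise query $f(S)$ and draw one of the other $c$ values uniformly. Clip the result to $[0,F]$.

Simulating $T$ epochs takes $cT/(F+1)$ queries on average. By Markov's inequality, aborting beyond six times this number lowers the success probability by at most $1/6$. Hence $6cT/(F+1)\ge t$. ∎

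## III. Multiple-Node Attack – Blind Strategy and Performance Analysis

### A. Linear relations visible to the attacker

Number the nodes of $R$ as $1,2,\dots,|R|$, and write $[w]=\{1,\dots,w\}$. For $S\subseteq R$, let $a_S\in\{0,1\}^F$ indicate the flows that avoid $S$. The entrywise product of $a_S$ and $a_{S'}$ is $a_{S\cup S'}$, so
$$\langle a_S,a_{S'}\rangle=U(S\cup S').\tag{1}$$
The Gram matrix of a family of real vectors determines all linear relations among them. Attacks of size at most $2i$ therefore reveal the relations among the vectors $a_S$ with $|S|\le i$.

Give each set the weight $\mathrm{wt}(S)=\sum_{v\in S}2^v$. Call $P\subseteq R$ a *pivot* if
$$a_P\notin\operatorname{span}\{a_{P'}:\ |P'|\le|P|,\ \mathrm{wt}(P')<\mathrm{wt}(P)\}.$$
If $P$ is not a pivot, write $a_P=\sum c_{P'}a_{P'}$ over these sets $P'$. By (1), every $S\supseteq P$ satisfies
$$U(S)=\sum_{P'}c_{P'}\,U\big(P'\cup(S\setminus P)\big).\tag{2}$$
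Each set on the right has size at most $|S|$ and weight less than $\mathrm{wt}(S)$.

**Lemma 2.** *There are at most $F$ pivots of each size. If $P$ is a pivot, the vectors $a_{P'}$ with $P'\subseteq P$ are linearly independent, and so $2^{|P|}\le F$.*

*Proof:* List the pivots of one size by increasing weight. No vector is in the span of the earlier ones, so they are independent in $\mathbb R^F$.

Next, suppose that $\sum_{P'\subseteq P}c_{P'}a_{P'}=0$ is a nontrivial relation. Choose an inclusion-maximal $P_0$ with $c_{P_0}\ne0$, and multiply the relation entrywise by $a_{P\setminus P_0}$. Only the term $P_0$ becomes $a_P$. Thus $a_P$ is a combination of the vectors of proper subsets of $P$, and $P$ is not a pivot. ∎

### B. Learning strategy against fixed flows

Algorithm 1 adds nodes one at a time. Before spending a query, it tries relations of size $j$ among the old nodes, and shorter relations that may involve the new node.

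---
**Algorithm 1** Pivot Exploration

Set $U(\emptyset)=F$. For $w=1,\dots,|R|$:

1. Choose a basis of $\operatorname{span}\{a_P:P\subseteq[w-1],\,|P|\le j\}$ from among these vectors. Query $B\cup\{w\}$ for each basis vector $a_B$. By linearity, compute $U(P\cup\{w\})=\langle a_P,a_{\{w\}}\rangle$ for all such $P$.
2. For $q=j+2,\dots,k$, put $h=\lfloor(q-1)/2\rfloor$. Visit the sets $S$ of size $q$ with largest element $w$, by increasing weight.
   - If $S\setminus\{w\}$ contains a non-pivot of size $j$, or $S$ contains a non-pivot of size $h$, compute $U(S)$ from (2).
   - Otherwise query $S$.

Output a set of size at most $k$ minimizing $U$.

---

**Theorem 1.** *For every $k\ge2$ and any fixed routes in a directed or undirected network, Algorithm 1 determines $f$ on all subsets of $R$ of size at most $k$. It uses at most*
$$|R|F+4F^{2+1/j}$$
*exact queries. If $k=2$ or $2^j>F$, it uses at most $|R|F$.*

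*Proof:* We first check that every step can be carried out. By induction, when node $w$ is reached, $U$ is known on all subsets of $[w-1]$ of size at most $k$. Since $2j\le k$, equation (1) gives the Gram matrix of the vectors $a_P$ with $P\subseteq[w-1]$ and $|P|\le j$. This supplies the basis for Step 1. It also identifies the non-pivots of size $j$ in $[w-1]$, with their coefficients.

When Step 2 reaches size $q$, the function $U$ is known on all subsets of $[w]$ of size less than $q$. Since $2h\le q-1$, the non-pivots of size $h$ in $[w]$ and their coefficients are known too. The sets on the right of (2) lie in $[w]$, have size at most $q$, and are lighter than $S$. Their values have therefore been found already. This completes the induction.

Step 1 makes at most $|R|F$ queries in total. Step 2 is empty if $k=2$. If $2^j>F$, Lemma 2 excludes pivots of size $j$, so Step 2 makes no query. Assume now that $k\ge3$ and $F\ge2^j$.

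We use Shearer's inequality in its weighted form [12], [13]. Let $\mathcal S$ be a finite family of $q$-tuples, and let $\mathcal S_I$ be its projection onto a coordinate set $I$. If weights $\lambda_I\ge0$ satisfy $\sum_{I\ni i}\lambda_I\ge1$ for every coordinate $i$, then
$$|\mathcal S|\le\prod_I|\mathcal S_I|^{\lambda_I}.$$

Fix $q$. Let $\mathcal S$ consist of all sets of size $q$ queried in Step 2 during the *entire* run, written as increasing tuples. Any $j$ of the first $q-1$ entries form a pivot, and so do any $h$ entries. By Lemma 2, each of the corresponding projections has size at most $F$. Choose the weights as follows:

- Spread total weight $1$ evenly over the $h$-sets of coordinates that contain the last coordinate. Here $h\ge1$ because $q\ge3$.
- Spread total weight $(q-h)/j$ evenly over the $j$-subsets of the first $q-1$ coordinates.

The last coordinate receives weight $1$. Every other coordinate receives $\frac{h-1}{q-1}+\frac{q-h}{q-1}=1$. Since $q-h=\lfloor q/2\rfloor+1$, we obtain
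$$|\mathcal S|\le F^{\,1+(\lfloor q/2\rfloor+1)/j}.$$
As $q$ varies, $\lfloor q/2\rfloor$ is at most $j$ and takes each value at most twice. Using $F^{1/j}\ge2$, the number of queries in Step 2 is at most
$$2F^{2+1/j}\sum_{i\ge0}F^{-i/j}\le4F^{2+1/j}.\qquad∎$$

## IV. Multiple-Node Attack – Limits on the Learning Rate

### A. Layered networks

A *layered network* consists of layers $1,\dots,N$, with every node of a layer joined to every node of the next. Each flow has its own source, joined to all of layer $1$, and its own destination, joined to all of layer $N$. Any choice of one node per layer then gives a shortest path for that flow.

**Remark 1.** *Any incidence pattern between a set $R$ and $F$ flows can be realized on $2F+2|R|$ nodes. Give each node of $R$ its own layer, together with one bypass node that is out of reach. The graph and the terminal pairs do not depend on the pattern.*

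### B. A hidden optimal attack

**Theorem 2.** *Fix $k\ge2$ and let $F$ be sufficiently large. On networks with at most $F$ flows and at most $3F$ nodes, identifying an optimal attack requires $\Omega_k(F^{k/j})$ exact queries, and $\Omega_k(F^{1+k/j})$ noisy epochs. This holds in each of the following classes:*

*(i) undirected networks in which $R$ is the set of all non-terminal nodes;*

*(ii) strongly connected directed networks with $R=V$.*

*It holds even if the attacker is given the graph, the terminal pairs, and the value of every admissible attack on fewer than $k$ nodes.*

*Proof:* We use the following result of Alon, Babai and Itai [14]. For $N=2^r-1\ge2j+1$, there is a binary array with $N$ columns and $M=2(N+1)^j$ rows in which any $2j+1$ columns display all patterns equally often. Note that $k\le2j+1$. Take the largest $r$ for which
$$F_0=(k+1)2^kM\le F.$$
Then $F_0=\Theta_k(F)$ and $N=\Theta_k(F^{1/j})$.

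*The network.* There are $F_0$ flows, divided equally among $k+1$ colors. Layer $i\in[N]$ contains a hub $u_i$ and one bypass node $b_{i,y}$ for each color $y$. In case (i), attach the terminals as in Section IV-A.

In case (ii), direct all edges from each layer to the next. For each color, add a directed chain $c_1\to\dots\to c_{2m}$, where $m=F_0/(k+1)$. Add arcs from all of layer $N$ to $c_1$, and from $c_{2m}$ to all of layer $1$. The $\ell$th flow of this color goes from $c_{2\ell}$ to $c_{2\ell-1}$. Its shortest paths run to the end of the chain, cross the layers once through arbitrary nodes, and re-enter the chain. Each chain node is therefore visited by exactly the flows of its color.

In both cases the number of nodes is $2F_0+(k+2)N\le3F$.

*The baseline routes.* Fix a secret $k$-set $H\subseteq[N]$. Index the flows by triples $(\rho,z,y)$, where $\rho$ is a row of the array, $z\in\{0,1\}^H$, and $y$ is the color. Let $x\in\{0,1\}^N$ agree with $z$ on $H$ and with $\rho$ elsewhere. In layer $i$, the flow uses $u_i$ if $x_i=1$ and $b_{i,y}$ if $x_i=0$.

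Within each color, any $k$ coordinates of $x$ are uniformly distributed. An admissible attack $S$ meets at most $k$ layers, so its survivor count $U_0(S)$ does not depend on $H$.

Every set of $k$ hubs has $U_0(S)=2^{-k}F_0$. Any other admissible set has $k-d$ hubs and at most $d$ other nodes, for some $1\le d\le k$. Each of those other nodes carries only one color. Counting survivors in the remaining colors gives
$$U_0(S)\ge2^{-k}F_0\cdot2^d\Big(1-\frac d{k+1}\Big)>2^{-k}F_0.\tag{3}$$
The last inequality holds because the factor equals $2k/(k+1)>1$ for $d=1$, and is at least $2^d/(d+1)>1$ for $d\ge2$.

*The perturbation.* Fix one row $\rho_0$ and consider the $2^k$ flows $(\rho_0,z,1)$. Whenever $z$ has even weight, change the route by flipping the first bit of $z$. In this group, each odd pattern now occurs twice and no even pattern occurs. The new survivor count $U_H$ satisfies
$$U_H(S)-U_0(S)=-\chi(S)\prod_{i\in H}\big(\mathbf 1[b_{i,1}\notin S]-\mathbf 1[u_i\notin S]\big).\tag{4}$$
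Here $\chi(S)\in\{0,1\}$ indicates that $S$ misses the attackable nodes used by the group outside the layers of $H$. These nodes are the same for every flow in the group. Expanding the product counts surviving even patterns minus surviving odd patterns, which proves (4).

Say that $S$ *probes* $H$ if it has a node in each layer of $H$. The difference (4) vanishes unless $S$ probes $H$, and always has absolute value at most $1$.

The set $\{u_i:i\in H\}$ now leaves $2^{-k}F_0-1$ survivors. Every other set of $k$ hubs leaves $2^{-k}F_0$. By (3), (4) and integrality, every remaining admissible set leaves at least $2^{-k}F_0$. The hubs of $H$ thus form the unique optimal attack.

*The count.* Choose $H$ uniformly. Fix the random seed of a strategy making at most $t$ queries, and run it against $U_0$. Its queries and its output probe at most $t+1$ sets $H$, since each probes at most one. For every other $H$, the run against $U_H$ is identical and the output is wrong.

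Success with probability $1/2$ therefore requires
$$t\ge\tfrac12\binom Nk-1=\Omega_k(F^{k/j}).$$
The side information listed in the theorem is the same for all $H$. Lemma 1(b), with $g=F_0-U_0-1$ and $c=2$, gives the noisy bound. ∎

**Remark 2.** *Ties among shortest paths are essential to this bound, at least for $k\ge7$ odd. By Lemma 2, a pivot of size at least three contains three nodes on which the flows realize all eight incidence patterns. One route then contains all three nodes, and another contains the outer two but not the middle one. This cannot happen in an undirected graph with unique shortest paths. On such graphs Algorithm 1 uses at most $nF$ queries whenever $k\ge6$.*

### C. Dependence on the number of nodes

The term $nF$ is also necessary. The proof adapts the label-comparison idea of [6, Thm. 7.2] to optimization under a budget.

**Theorem 3.** *Fix $k\ge2$. For sufficiently large $F$ and $n\ge5F$, we have $Q_k(n,F)=\Omega_k(nF)$ and $T_k(n,F)=\Omega_k(nF^2)$, even when the graph and terminal pairs are known.*

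*Proof:* Put $L=\lfloor(F-k)/2\rfloor$ and $p=\lfloor n/8\rfloor$. Take $L$ ordinary flows, $L$ special flows $e_1,\dots,e_L$, and $k$ class flows. Divide $R$ into $k$ classes, and let each class flow meet exactly the nodes of its class.

- Class 1 has $L$ *anchors*. Anchor $i$ meets all ordinary and special flows except $e_i$.
- Class 2 has $p$ nodes. Each meets one ordinary or special flow, called its *label*.
- Every further class has one node, which meets only its class flow.

By Remark 1, this needs at most $3F+k+n/4\le n$ nodes.

Draw the labels independently and uniformly from the ordinary flows, and call this the *null* instance. Choose a class-2 node $w$ and an index $i\in[L]$ uniformly. Changing the label of $w$ to $e_i$ gives the *planted* instance. An attack stopping all flows needs exactly one node from each class. It exists in the planted instance and must contain $w$ and anchor $i$.

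The value of any attack is determined by at most $k^2$ tests of two kinds: whether two nodes have equal labels, and whether a node has a given special label. We may also require the strategy to finish by testing the node and anchor it outputs. It therefore suffices to bound the probability that $t$ tests on the planted instance include the test $(w,e_i)$.

Run the strategy on both instances with the same seed. The runs agree until the null run either tests $(w,e_i)$ or receives a positive answer to an equality test involving $w$. The null run is independent of $(w,i)$, so the first event has probability at most $t/(pL)$.

For the second event, put $s=\lfloor L/4\rfloor$. The probability that $w$ takes part in more than $s$ equality tests is at most $2t/(ps)$. Now condition on $w$, the seed and all other labels. As long as the equality tests involving $w$ are negative, the null run does not depend on the label of $w$. Hence one of the first $s$ such tests is positive with probability at most $s/L$.

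The success probability is therefore at most
$$\frac t{pL}+\frac{2t}{ps}+\frac14.$$
Reaching $1/2$ requires $t=\Omega(pL)=\Omega(nF)$. Finally, the labels affect the value of each attack only within a known window of width $k$, so Lemma 1(b) applies with $c=k$. ∎

## V. Results - Learning Rates as a Function of the Budget

**Corollary 1.** *Fix $k=2$ or an odd $k\ge3$. For sufficiently large $F$ and $n\ge5F$,*
$$Q_k(n,F)=\Theta_k\big(nF+F^{k/\lfloor k/2\rfloor}\big),$$
*and $T_k(n,F)$ lies between $\Omega_k(FQ_k(n,F))$ and $O_k(FQ_k(n,F)\log n)$. The same holds for fixed even $k\ge4$ if in addition $n\ge F^{1+2/k}$.*

*Proof:* The lower bounds are Theorems 2 and 3. Theorem 1 gives the upper bound on $Q_k$: we have $2+1/j=k/j$ for odd $k$, and $F^{2+1/j}\le nF$ under the extra condition for even $k$. Since $F\le n/2$, Algorithm 1 never makes more than $n^3$ queries. Lemma 1(a) with $\delta=1/(3n^3)$ and a union bound give the upper bound on $T_k$. ∎

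Now take the worst case over $F\le n/2$. Theorem 1, together with Theorem 2 at $F=\lfloor n/3\rfloor$, gives the following exponents of $n$. They hold in each of the classes (i) and (ii).

| Budget $k$ | 2 | 3 | 5 | 7 | odd $k\ge3$ | even $k\ge4$ |
|---|---|---|---|---|---|---|
| Exact queries | 2 | 3 | 5/2 | 7/3 | $2+\frac2{k-1}$ | in $[2,\,2+\frac2k]$ |
| Noisy epochs | 3 | 4 | 7/2 | 10/3 | $3+\frac2{k-1}$ | in $[3,\,3+\frac2k]$ |

We draw three conclusions for these classes.

1) For $k=2$ and $k=3$, querying every set is optimal up to a constant factor. For every larger fixed $k$ it is polynomially wasteful.

2) The exponent strictly decreases along the odd budgets from three onward, although the number of possible attacks grows. Larger attacks expose longer linear relations, and these determine most of the remaining values.

3) The authors of [1] ask which additional observations could speed up learning. For fixed odd $k\ge3$, the topology, the terminal pairs and the values of all smaller attacks together leave the exponent unchanged.

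## VI. Multiple Attackers with Disjoint Territories

Algorithm 1 relies on the freedom to attack any $k$ nodes of $R$ together. Suppose instead that $J$ attackers have disjoint nonempty territories $V_1,\dots,V_J$. In each epoch, attacker $i$ either attacks one node of $V_i$ or stays idle. A central controller chooses all actions and sees all feedback.

**Theorem 4.** *For every $J\ge2$ and all territory sizes, there is an undirected network with $F=2^J$ flows and $2F+2\sum_i|V_i|$ nodes, together with a family of shortest-path routings, on which identifying the best joint action requires at least*
$$t=\tfrac12\prod_{i=1}^J|V_i|-1$$
*exact queries, and at least $(F+1)t/6$ noisy epochs. If any $J$ nodes of $\bigcup_iV_i$ may be attacked together, then $F\sum_i|V_i|+32F^2$ exact queries suffice.*

*Proof:* Index the flows by $x\in\mathbb F_2^J$. Choose one secret node uniformly in each territory. By Remark 1, we may prescribe the following incidences.

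- A non-secret node of $V_i$ is avoided exactly by the flows with $x_i=0$.
- For $i<J$, the secret node of $V_i$ is avoided exactly by the flows with $x_i=x_{i+1}$.
- The secret node of $V_J$ is avoided exactly by the flows with $x_J=x_1+1$.

The survivors of a joint action are the solutions of the chosen equations. If all $J$ secret nodes are attacked, the equations sum to $0=1$ and no flow survives.

Otherwise some attacker $i_0$ is idle or attacks a non-secret node. Assign the variables in the cyclic order $x_{i_0},x_{i_0-1},\dots$. Each active attacker's equation fixes its own variable, and each idle attacker leaves two choices. With $d$ idle attackers there are thus $2^d$ survivors, wherever the secret nodes lie.

So $U$ agrees with one known function everywhere except at the unique optimum, where it is smaller by one. As in Theorem 2, a strategy with $t'$ queries succeeds with probability at most $(t'+1)/\prod_i|V_i|$. This gives the query bound, and Lemma 1(b) with $c=1$ gives the noisy bound.

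For shared territories, apply Theorem 1 with $k=J$ and note that $F^{1/j}=2^{J/j}\le8$. Algorithm 1 learns the value of every set of at most $J$ nodes, which includes every joint action. ∎

**Remark 3.** *Take $|V_i|=2^J$, so that $n=(J+1)2^{J+1}$. Disjoint territories then require $n^{(1-o(1))\log_2n}$ queries, while shared territories require $O(n^2)$. In the experiments of [1], one attacker with a larger budget learned faster than several coordinated attackers. With disjoint territories, no choice of strategy removes this gap in the worst case.*

## VII. Conclusions

For flows on fixed shortest paths and an arbitrary known set of attackable nodes, we determined the worst-case number of exact observations needed to find an optimal attack, for budget two and for every fixed odd budget $k\ge3$. Under the noise model of [1], the number of epochs is determined up to a logarithmic factor. The joint exploration of [1] can be replaced by at most $n^3$ exact measurements when the attackers share their reach. It can be unavoidable when their territories are disjoint.

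Two gaps remain. For even $k\ge4$ and $F=\Theta(n)$, our bounds differ by a factor $n^{2/k}$. For undirected shortest-path networks in which the terminals can also be attacked, Theorem 1 applies, but we have not proved a matching lower bound.

## References

[1] S. Amuru, R. M. Buehrer, and M. van der Schaar, "Blind network interdiction strategies - A learning approach," *IEEE Trans. Cogn. Commun. Netw.*, vol. 1, no. 4, 2015.

[2] A. Tajdini, L. Jain, and K. Jamieson, "Nearly minimax optimal submodular maximization with bandit feedback," in *Proc. NeurIPS*, 2024.

[3] M. Simchowitz, K. Jamieson, and B. Recht, "Best-of-K bandits," in *Proc. COLT*, 2016.

[4] A. Nakamura and N. Abe, "Exact learning of linear combinations of monotone terms from function value queries," *Theoret. Comput. Sci.*, vol. 137, 1995.

[5] D. Chakrabarty and Z. Huang, "Testing coverage functions," in *Proc. ICALP*, 2012.

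[6] A. Gao and W. Gao, "A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection," *arXiv:2612.23797*, 2026.

[7] U. Feige and M. Tennenholtz, "Optimization with uniform size queries," *Algorithmica*, vol. 78, 2017.

[8] H. M. Möller and B. Buchberger, "The construction of multivariate polynomials with preassigned zeros," in *Proc. EUROCAM*, 1982.

[9] R. E. Curto and L. A. Fialkow, "Solution of the truncated complex moment problem for flat data," *Mem. Amer. Math. Soc.*, vol. 119, no. 568, 1996.

[10] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," in *Proc. STOC*, 2019.

[11] A. Bhargava, R. Ganti, and R. Nowak, "Active positive semidefinite matrix completion: Algorithms, theory and applications," in *Proc. AISTATS*, 2017.

[12] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

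[13] E. Friedgut and J. Kahn, "On the number of copies of one hypergraph in another," *Israel J. Math.*, vol. 105, 1998.

[14] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.
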